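# A Short Proof of the Prediction Error Theorem for Optimal Subsampling in Softmax Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yao, Zou and Wang obtained the asymptotic distribution of the mean squared prediction error of a weighted subsample estimator in softmax regression. Minimizing the mean of this distribution gives subsampling probabilities that do not depend on the model constraint. Their proof adds a third-order expansion to an earlier asymptotic normality theorem. We give a short, self-contained proof in the same setting: sampling with replacement, fixed numbers of covariates and categories, and their nonsingularity and moment assumptions. One first-order inequality for the softmax function both locates the estimator and approximates its prediction error. The rest needs only elementary probability and Lyapunov's central limit theorem. The argument also shows that, at the exact optimal probabilities, a nonsingular limiting information matrix and bounded third sample moments of the covariates are sufficient.

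Keywords: Concavity, Mean squared prediction error, Optimal subsampling, Softmax regression.

## 1. Introduction

When a dataset is too large for repeated likelihood evaluations, a model can be fitted to a weighted random subsample, with probabilities chosen to keep the fit close to the full data fit. In softmax regression the coefficients are identified only through a constraint, and probabilities that minimize the coefficient error change with that constraint. Yao, Zou and Wang [1] removed this dependence by measuring the error in the fitted probabilities. Their main result, Theorems 3 and 4 of [1], gives the asymptotic distribution of this error and the probabilities that minimize its asymptotic mean. This paper gives a simpler proof of that result.

Variance-minimizing subsampling probabilities were derived for logistic regression in [2] and for softmax regression under the baseline constraint in [3]. The normality theorem of [3] is the starting point of [1]. General M-estimators are treated in [4], assuming a compact parameter set and probabilities bounded below by a multiple of the uniform ones. Criteria invariant under reparameterization are studied in [5]. Short general routes to asymptotic normality are provided by the convexity lemmas of Hjort and Pollard [6] and the fixed point inequalities of Kuchibhotla [7]. Our proof invokes none of these results.

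The full data are $\mathcal D_N=\{(x_i,y_i)\}_{i=1}^N$, where $x_i\in\mathbb R^d$ and $y_i\in\mathbb R^{K+1}$ is the indicator vector of one of the categories $0,\dots,K$. Both $d$ and $K$ are fixed. Let $\sigma(\eta)_k=e^{\eta_k}/\sum_{l=0}^Ke^{\eta_l}$ be the softmax function. For $\beta=(\beta_0^\top,\dots,\beta_K^\top)^\top$, observation $i$ has mean response and log-likelihood

$$
p_i(\beta)=\sigma(x_i^\top\beta_0,\dots,x_i^\top\beta_K),\qquad
\ell_i(\beta)=\sum_{k=0}^Ky_{i,k}\,x_i^\top\beta_k-\ln\sum_{k=0}^K\exp(x_i^\top\beta_k).
$$

Adding a common vector to all the $\beta_k$ changes neither quantity. A model constraint picks one representative from each class of equivalent coefficients. The full data estimator $\hat\beta_{\rm full}$ maximizes $\sum_i\ell_i$ under the constraint.

Given $\mathcal D_N$, draw indices $I_1,\dots,I_n$ independently with probabilities $\pi_1,\dots,\pi_N$, which may depend on the data. The subsample estimator $\hat\beta_{\rm sub}$ is any constrained maximizer of

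$$
\ell^*(\beta)=\sum_{i=1}^Nw_i\ell_i(\beta),\qquad w_i=\frac{\#\{j:I_j=i\}}{nN\pi_i},
$$

and is defined arbitrarily if there is none. We allow $\pi_i=0$ only if $x_i=0$. In that case $\ell_i$ is constant, and terms with $\pi_i$ in the denominator are omitted.

Section 2 states the main result and compares its proof with earlier ones. Section 3 deduces the results of [1] on the summation constraint. Section 4 records two further consequences. The assumptions and all proofs are in Appendix A.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $z$ is a standard normal vector independent of the data. We write $U\overset a\sim W$ if $\mathbb E\{f(U)\mid\mathcal D_N\}-\mathbb E\{f(W)\mid\mathcal D_N\}\to0$ in probability for every bounded continuous $f$. Matrices taken from [1] keep their names, with the subscript $N$ suppressed.

## 2. Mean Squared Prediction Error and Optimal Subsampling Probabilities

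Fitted probabilities are the same under every constraint, so we may work under the baseline constraint $\beta_0=0$, with free parameter $\beta^{\rm b}=(\beta_1^\top,\dots,\beta_K^\top)^\top$. Then $p_i(\beta^{\rm b})=\sigma(Z_i\beta^{\rm b})$, where

$$
Z_i=\begin{pmatrix}0_K^\top\\ \mathbf I_K\end{pmatrix}\otimes x_i^\top,\qquad \|Z_i\|=\|x_i\|.
$$

With $\hat p_i=p_i(\hat\beta_{\rm full})$, put

$$
s_i=y_i-\hat p_i,\quad \phi_i=\operatorname{diag}(\hat p_i)-\hat p_i\hat p_i^\top,\quad
g_i=Z_i^\top s_i,\quad B_i=\phi_iZ_i,\quad H_i=Z_i^\top B_i.
$$

The score $g_i$ is written $s_i^\circ\otimes x_i$ in [1]. The matrices appearing in the theorem are

$$
M^\circ=\frac1N\sum_{i=1}^NH_i,\qquad
D^\circ=\frac1{N^2}\sum_{i=1}^N\frac{g_ig_i^\top}{\pi_i},\qquad
\Omega^\circ=\frac1N\sum_{i=1}^NB_i^\top B_i,
$$

and $V^\circ={M^\circ}^{-1}D^\circ{M^\circ}^{-1}$.

**Theorem 1.** *Suppose that the nonsingularity and moment conditions of [1] hold (Assumptions 1 and 2 in Appendix A), and let $n,N\to\infty$. Then $\ell^*$ has a maximizer with probability tending to one, and*

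$$
\sqrt n\,(\hat\beta^{\rm b}_{\rm sub}-\hat\beta^{\rm b}_{\rm full})\overset a\sim\mathbb N(0,V^\circ). \tag{1}
$$

*Moreover, under any model constraint,*

$$
\frac nN\sum_{i=1}^N\big\|p_i(\hat\beta_{\rm sub})-p_i(\hat\beta_{\rm full})\big\|^2
\overset a\sim z^\top{V^\circ}^{1/2}\Omega^\circ{V^\circ}^{1/2}z. \tag{2}
$$

Statement (2) is Theorem 3 of [1], and (1) is the result that [1] imports from [3]. No relation between $n$ and $N$ is required, and $V^\circ$ need not converge or be invertible.

The right side of (2) has conditional mean $\operatorname{tr}(V^\circ\Omega^\circ)$. The first assertion below is Theorem 4 of [1].

**Theorem 2.** *Suppose that $\hat\beta_{\rm full}$ exists and $M^\circ$ is positive definite. Then $\operatorname{tr}(V^\circ\Omega^\circ)$ is uniquely minimized by*

$$
\pi_i^{\rm P}=\frac{\|{\Omega^\circ}^{1/2}{M^\circ}^{-1}g_i\|}{\sum_{j=1}^N\|{\Omega^\circ}^{1/2}{M^\circ}^{-1}g_j\|}. \tag{3}
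$$

*More generally, if $L$ has full column rank and does not depend on $\pi$, then $\operatorname{tr}(LV^\circ L^\top)$ is uniquely minimized by $\pi_i\propto\|L{M^\circ}^{-1}g_i\|$.*

### 2.1. Comparison with Earlier Proofs

The proof of (2) in [1] takes (1) as known. It then expands the squared prediction error with a third-order multi-index remainder. A traditional proof of a result like (1), such as that in [2], first establishes consistency and then expands the score.

The shortest earlier routes to (1) that we know are those of [6] and [7]. The first expands the log-likelihood quadratically, upgrades pointwise convergence to locally uniform convergence by a convexity lemma, and then compares maximizers. The second applies Banach's fixed point theorem, inverts the subsample Hessian, and then replaces it by its expectation. Either would still have to be followed by an analysis of the prediction error.

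We expand only $\sigma$, and only to first order. The score is affine in the fitted probabilities and the prediction error is quadratic in them, so this one expansion controls both. Its remainder bound holds for all parameter values, so uniformity needs no argument. It shows that the score points inward on a small sphere around the linear approximation to the estimator. This gives existence, consistency and asymptotic linearity together. The prediction error is then handled by a difference of two squares.

The individual devices are classical. Trapping a maximizer inside a sphere appears in [8, 9], and the sphere is centered at the linear approximation in [6]. The Cauchy–Schwarz argument for Theorem 2 is that of [1, 2]. The simplification lies in making one inequality do all the analytic work.

## 3. Summation Constraint

Let $\hat\beta^{\rm s}$ denote an estimator under the constraint $\sum_{k=0}^K\beta_k=0$. Put $\Gamma_i=\phi_i\otimes x_i^\top$ and

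$$
M=\frac1N\sum_{i=1}^N\phi_i\otimes x_ix_i^\top,\qquad
D=\frac1{N^2}\sum_{i=1}^N\frac{s_is_i^\top\otimes x_ix_i^\top}{\pi_i},\qquad
\Omega_G=\frac1N\sum_{i=1}^N\Gamma_i^\top\Gamma_i.
$$

Let $V_G=M^+DM^+$, where $M^+$ is the Moore–Penrose inverse.

**Theorem 3.** *Suppose that $\hat\beta_{\rm full}$ exists and $M^\circ$ is positive definite.*

*(a) The equations $Mt_i=s_i\otimes x_i$ are solvable, and $\pi_i^{\rm P}\propto\|\Omega_G^{1/2}t_i\|$ for every choice of solutions. One choice is $t_i=M^+(s_i\otimes x_i)$.*

*(b) The probabilities $\pi_i\propto\|M^+(s_i\otimes x_i)\|$ minimize $\operatorname{tr}(V_G)$, and $\pi_i\propto\|s_i\|\|x_i\|$ minimize $\operatorname{tr}(MV_GM)$.*

*(c) Under Assumptions 1 and 2, $\sqrt n(\hat\beta^{\rm s}_{\rm sub}-\hat\beta^{\rm s}_{\rm full})\overset a\sim\mathbb N(0,V_G)$ as $n,N\to\infty$.*

Parts (a), (b) and (c) contain Remark 1, Theorem 2 and Theorem 1 of [1], respectively. Part (a) makes the invariance explicit: a linear constraint only selects which solution $t_i$ is used.

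## 4. Further Consequences

Assumption 2 can fail for the optimal probabilities themselves (see Remark 1 in Appendix A). Our proof uses less than that assumption, and so it covers them.

**Proposition 1.** *(a) If $\pi=\pi^{\rm P}$, the conclusions of Theorem 1 hold under Assumption 1 alone.*

*(b) Under the hypotheses of either Theorem 1 or part (a), the supremum distance between the conditional distribution functions of the two sides of (2) tends to zero in probability.*

Like the theorems of [1], this concerns probabilities determined by the full data. We make no claim about their approximation from a pilot sample. Proposition 1 is not used in proving Theorems 1–3.

## Appendix A. Assumptions and Theoretical Proofs

### Assumptions

These are the conditions of [1]. As there, the definition of $M^\circ$ presupposes that $\hat\beta_{\rm full}$ exists, at least with probability tending to one.

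**Assumption 1.** The matrix $M^\circ$ has a positive definite limit in probability, and $N^{-1}\sum_i\|x_i\|^3=O_P(1)$.

**Assumption 2.** The quantities $N^{-2}\sum_i\pi_i^{-1}\|x_i\|^k$, for $k=0,4$, and $N^{-2-\delta}\sum_i\pi_i^{-1-\delta}\|x_i\|^{2+\delta}$, for some $\delta>0$, are $O_P(1)$.

We use Lyapunov's theorem in the following form, a special case of [10, Proposition 2.27]. For each $n$, let $\xi_1,\dots,\xi_n$ be i.i.d. centered random vectors whose law may depend on $n$. If $\mathbb E\|\xi_1\|^{2+\delta}$ is bounded and $\operatorname{Cov}(\xi_1)\to V$, then $n^{-1/2}\sum_j\xi_j$ converges in distribution to $\mathbb N(0,V)$. The matrix $V$ may be singular.

### Proof of Theorem 1

Write $\hat\beta=\hat\beta^{\rm b}_{\rm full}$, $\hat h=\hat\beta^{\rm b}_{\rm sub}-\hat\beta$ and $\Delta_i(h)=p_i(\hat\beta+h)-p_i(\hat\beta)$.

*Step 1: the softmax inequality.* The Jacobian $J=\operatorname{diag}(\sigma)-\sigma\sigma^\top$ of $\sigma$ is a covariance matrix, and $0\preceq J\preceq\operatorname{diag}(\sigma)\preceq\mathbf I$. Hence $\ell^*$ is concave and $\sigma$ is 1-Lipschitz. Since $\|\sigma\|\le1$, the formula for $J$ shows that $J$ is 3-Lipschitz. Integrating $J$ along the segment from $Z_i\hat\beta$ to $Z_i(\hat\beta+h)$ gives, for all $h$,

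$$
\|\Delta_i(h)-B_ih\|\le\tfrac32\|x_i\|^2\|h\|^2. \tag{A.1}
$$

Also, $\|\Delta_i(h)\|$ and $\|B_ih\|$ are both at most $\|x_i\|\|h\|$.

*Step 2: fixing the data.* We have $\|g_i\|\le\sqrt2\|x_i\|$ and $\|H_i\|_F\le\operatorname{tr}H_i\le\|x_i\|^2$. So for each $\varepsilon>0$ the assumptions give a constant $A$ such that, for large $N$, with probability at least $1-\varepsilon$,

$$
\max\Big\{\|{M^\circ}^{-1}\|,\ \ \frac1N\sum_i\|x_i\|^3,\ \ \sum_i\frac{\|H_i\|_F^2}{N^2\pi_i},\ \ \sum_i\frac{\|g_i\|^{2+\delta}}{N^{2+\delta}\pi_i^{1+\delta}}\Big\}\le A. \tag{A.2}
$$

It suffices to prove the theorem along every sequence of nonrandom datasets and probabilities satisfying (A.2), with $n\to\infty$. Indeed, the convergence is then uniform over (A.2), and $\varepsilon$ is arbitrary. From now on only the subsample is random.

The vectors $\xi_j={M^\circ}^{-1}g_{I_j}/(N\pi_{I_j})$ are i.i.d., and they are centered because the full data score $\sum_ig_i$ vanishes. They have covariance $V^\circ$ and satisfy $\mathbb E\|\xi_j\|^{2+\delta}\le A^{3+\delta}$. Thus $V^\circ$ is bounded, and so is $\|\Omega^\circ\|\le N^{-1}\sum_i\|x_i\|^2\le A^{2/3}$. By the subsequence criterion for convergence, we may assume that $V^\circ\to V$ and $\Omega^\circ\to\Omega$. Put

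$$
a={M^\circ}^{-1}\sum_iw_ig_i=\frac1n\sum_{j=1}^n\xi_j .
$$

By Lyapunov's theorem, $\sqrt n\,a$ converges in distribution to $V^{1/2}z$.

*Step 3: locating the estimator.* The subsample score is

$$
\nabla\ell^*(\hat\beta+h)=\sum_iw_iZ_i^\top\{s_i-\Delta_i(h)\}=-M^\circ(h-a)+R(h),
$$

where $R(h)=M^\circ h-\sum_iw_iZ_i^\top\Delta_i(h)$. By (A.1),

$$
\|R(h)\|\le\Big\|M^\circ-\sum_iw_iH_i\Big\|_F\,\|h\|+\tfrac32\Big(\sum_iw_i\|x_i\|^3\Big)\|h\|^2 .
$$

The matrix $\sum_iw_iH_i$ is an average of $n$ i.i.d. matrices with mean $M^\circ$. By (A.2), the Frobenius norm above therefore has second moment at most $A/n$, and the sum in parentheses has mean at most $A$. Take $r=n^{-3/4}$. Since $\|a\|+r=O_P(n^{-1/2})$, Markov's inequality gives $\sup_{\|v\|=r}\|R(a+v)\|=O_P(n^{-1})$. Consequently,

$$
\sup_{\|v\|=r}v^\top\nabla\ell^*(\hat\beta+a+v)\le-r\big\{n^{-3/4}/A-O_P(n^{-1})\big\},
$$

which is negative with probability tending to one.

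On that event, concavity makes $t\mapsto\ell^*(\hat\beta+a+tv)$ strictly decreasing on $[1,\infty)$ whenever $\|v\|=r$. So the maximum of $\ell^*$ over the closed ball of radius $r$ about $\hat\beta+a$ is its global maximum, and no maximizer lies outside that ball. Hence $\sqrt n\|\hat h-a\|\le n^{-1/4}$ with probability tending to one, and $\sqrt n\,\hat h$ converges in distribution to $V^{1/2}z$. Since $V^\circ\to V$, this proves (1).

*Step 4: the prediction error.* By Step 1,

$$
\Big|\|\Delta_i(h)\|^2-\|B_ih\|^2\Big|\le\|\Delta_i(h)-B_ih\|\,\big(\|\Delta_i(h)\|+\|B_ih\|\big)\le3\|x_i\|^3\|h\|^3 .
$$

Averaging over $i$ at $h=\hat h$ gives

$$
\Big|\frac nN\sum_i\|\Delta_i(\hat h)\|^2-n\,\hat h^\top\Omega^\circ\hat h\Big|\le3An\|\hat h\|^3=O_P(n^{-1/2}).
$$

Both sides of (2) therefore converge in distribution to $z^\top V^{1/2}\Omega V^{1/2}z$. ∎

### Proof of Theorem 2

Let $c_i=\|L{M^\circ}^{-1}g_i\|$. No coordinate of $s_i$ is zero, so $c_i>0$ exactly when $x_i\ne0$. Such an $i$ exists because $M^\circ\neq0$. Since $\sum_i\pi_i=1$, the Cauchy–Schwarz inequality gives

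$$
\operatorname{tr}(LV^\circ L^\top)=\frac1{N^2}\sum_i\frac{c_i^2}{\pi_i}\ge\Big(\frac1N\sum_ic_i\Big)^2, \tag{A.3}
$$

with equality exactly when $\pi_i\propto c_i$.

For (3), take $L={\Omega^\circ}^{1/2}$. This matrix is invertible: $\Omega^\circ v=0$ forces $B_iv=0$ for all $i$, hence $M^\circ v=0$ and $v=0$. ∎

### Proof of Theorem 3

Let $\mathcal K=\{1_{K+1}\otimes b:b\in\mathbb R^d\}$, so that $\mathcal K^\perp$ consists of the vectors whose $K+1$ blocks sum to zero. For $v\in\mathbb R^{Kd}$, let $Gv$ be the orthogonal projection of the stacked vector $(0,v)$ onto $\mathcal K^\perp$. Then $G$ is injective and $\hat\beta^{\rm s}=G\hat\beta^{\rm b}$.

Because $\phi_i1_{K+1}=0$, the matrices $M$ and $\Gamma_i$ vanish on $\mathcal K$. The lower right block of $M$ is $M^\circ$, which has rank $Kd$. So the symmetric matrix $M$ has kernel $\mathcal K$ and range $\mathcal K^\perp$. Also, $s_i\otimes x_i\in\mathcal K^\perp$ because the coordinates of $s_i$ sum to zero.

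Put $u_i={M^\circ}^{-1}g_i$. The vectors $M(0,u_i)$ and $s_i\otimes x_i$ lie in $\mathcal K^\perp$ and agree in their last $K$ blocks, so they are equal. The solutions of $Mt_i=s_i\otimes x_i$ thus form the set $(0,u_i)+\mathcal K$, whose element of least norm is

$$
M^+(s_i\otimes x_i)=Gu_i. \tag{A.4}
$$

Every solution satisfies $\Gamma_jt_i=B_ju_i$ for all $j$. Hence $\|\Omega_G^{1/2}t_i\|=\|{\Omega^\circ}^{1/2}u_i\|$, which proves (a).

By (A.4), $V_G=GV^\circ G^\top$. Part (b) follows from Theorem 2 with the injective matrices $L=G$ and $L=MG$. Part (c) follows by applying $G$ to (1). ∎

### Proof of Proposition 1

Suppose that the first two quantities in (A.2) are at most $A$, which requires only Assumption 1. Below, $C$ denotes positive constants depending only on $A$ and $K$. Let $c_i=\|{\Omega^\circ}^{1/2}{M^\circ}^{-1}g_i\|$ and $\bar c=N^{-1}\sum_ic_i$. By the Cauchy–Schwarz inequality,

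$$
\|M^\circ v\|\le\frac1N\sum_j\|x_j\|\|B_jv\|\le A^{1/3}\|{\Omega^\circ}^{1/2}v\| .
$$

Taking $v={M^\circ}^{-1}g_i$ gives $\|g_i\|\le Cc_i$. The bounds on $\Omega^\circ$ and ${M^\circ}^{-1}$ give $c_i\le C\|x_i\|$, so $\bar c\le C$.

Next we use the familiar bound $p(1-p)\le|y-p|$, valid for $y\in\{0,1\}$ and $p\in[0,1]$. It yields

$$
\operatorname{tr}H_i=\|x_i\|^2\sum_{k=1}^K\hat p_{i,k}(1-\hat p_{i,k})\le\sqrt K\,\|g_i\|\|x_i\|.
$$

Combining this with $\|H_i\|_F\le\operatorname{tr}H_i\le\|x_i\|^2$, we obtain

$$
\|H_i\|_F^2\le C\,c_i\|x_i\|^3. \tag{A.5}
$$

(a) Here $N\pi_i^{\rm P}=c_i/\bar c$. By (A.5), the third quantity in (A.2) is at most $C\bar cA$. The fourth is at most $(C\bar c)^{2+\delta}$, for any fixed $\delta>0$. So (A.2) holds with a larger constant, and the proof of Theorem 1 applies unchanged.

(b) By (A.5) and the Cauchy–Schwarz inequality,

$$
A^{-2}\le\Big(\frac1N\sum_i\|H_i\|_F\Big)^2\le C\bar cA .
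$$

Thus $\bar c$ is bounded away from zero, and by (A.3) so is $\operatorname{tr}(V^\circ\Omega^\circ)$. Every subsequential limit in Step 4 is therefore a nonzero, nonnegative combination of independent $\chi_1^2$ variables, and has a continuous distribution function. Convergence in distribution to such a limit implies uniform convergence of the distribution functions [10, Lemma 2.11]. The reduction in Step 2 completes the proof. ∎

**Remark 1.** Suppose that $d=1$, the covariates are i.i.d. standard normal, and Assumption 1 holds. On the event used above,

$$
\frac1{N^2}\sum_i\frac1{\pi_i^{\rm P}}=\frac{\bar c}N\sum_i\frac1{c_i}\ge\frac1{CN}\sum_i\frac1{|x_i|}.
$$

The right side diverges almost surely because $\mathbb E|x_1|^{-1}=\infty$. So $\pi^{\rm P}$ violates Assumption 2 at $k=0$, while Proposition 1 still applies.
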